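# The Discarded Eigenvector in Range-Based Source Localization: Sharp Gap Bounds and Constant-Factor Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source Localization with Nuclear Norm (SLNN) estimates a position in $\mathbb R^n$ from range measurements by relaxing the Maximum-Likelihood (ML) problem to a semidefinite program and truncating its solution to rank $n$. We ask what this truncation discards. It removes at most one eigenpair, and we show that this eigenpair, after a diagonal scaling, solves the ML problem to within a constant factor. The relaxation places the source at a height $h$ above the space of the anchors. If $\lambda$ is the extra eigenvalue, the relaxation gap lies between $\frac14h^2\lambda$ and $(8-4\sqrt2)h^2\lambda$, and both constants are sharp in every dimension. Stereographic projection of the eigenvector gives a position whose excess cost satisfies the same upper bound. A refined rule has excess cost at most $3+2\sqrt2$ times the gap, which is optimal among rules based on the same spectral information. Truncation admits no such factor. The guarantees hold for any anchor geometry and any positive ranges. Under Gaussian noise they yield error bounds that do not depend on the number or placement of the anchors.

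## I. Introduction

Estimating a position from its distances to known anchors is a basic task in navigation and wireless sensor networks. With Gaussian errors the ML estimate minimizes a sum of squared range residuals, which is nonconvex and may have several local minima. Semidefinite relaxation (SDR) avoids these minima, but it returns a matrix that must still be rounded to a position.

An SDR for this problem was proposed in [2] and examined in [3], [4]. Oğuz-Ekim, Gomes, Xavier, Stošić and Oliveira [1] relax the Gram matrix of the directions from the anchors to the source. This leads to SLNN and to its counterpart in the complex plane, SLCP. They round by eigenvalue truncation, and their analysis concerns the instances in which the solution already has the desired rank. The present paper concerns the remaining instances, which turn out to be half of all trials as the noise vanishes.

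Other methods come with guarantees of a different kind. Fixed-point iterations approach stationary points [4], and the cost is locally strongly convex when the noise is small enough [5]. Squared-range least squares (SR-LS) can be solved globally [3], also with weights [6]. Its weighted cost is close to the ML cost when every residual is small compared with its range. The two-step estimators of [7] are efficient as the number of anchors grows, under conditions on their limiting distribution. For the related problem of fitting a sphere there are approximation schemes in fixed dimension [8]. We know of no earlier rounding of an ML relaxation for source localization that has a guarantee on all instances, and of no two-sided estimate of the relaxation gap.

Some of our tools are classical. Placing a new point in one additional dimension goes back to Gower [9]; see [10] for a survey. The interpretation of SDR as localization in a larger space appears in [11], and convex models for a single source are studied in [12], [13]. The identity in Lemma 1 is of the Pythagorean type familiar from Bregman projections. Stereographic projection is also combined with a smallest eigenvector in the Riemann circle fit [14], where it is applied to the data points.

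The contributions are the following.

1. We determine the gap of SLNN, up to sharp absolute constants, from the eigenvalue that truncation removes. The corresponding eigenvector gives a closed-form estimate, which we call Source Localization by Stereographic Projection (SLSP).
2. We give a refinement, SLSP-R, with worst-case ratio exactly $3+2\sqrt2$, and prove that no rule using the same information does better. The ratio of truncation is infinite, already for five anchors in 2D.
3. We derive a nonasymptotic error bound for both estimates, uniform over anchor geometries, and show that both agree with the ML estimate to first order in the noise.

Section II states the problem, and Section III describes the solution of the relaxation. Section IV derives the two rounding rules and their guarantees. Section V gives a numerical illustration, and Section VI concludes. Proofs are in the appendices.

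Vectors are written in lowercase and matrices in boldface uppercase. The coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of $m$ ones. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$ and split $p\in\mathbb R^{n+1}$ as $(p_\parallel,p_\perp)$, with $p_\perp$ a scalar. The symbol $\circ$ denotes the entrywise product.

## II. Problem Formulation

A source $x_0\in\mathbb R^n$ is observed from anchors $a_1,\dots,a_m$ through the ranges $r_i=\|x_0-a_i\|+\varepsilon_i$. For i.i.d. Gaussian errors, an ML estimate $x^*$ minimizes

$$f(x)=\sum_{i=1}^m\bigl(\|x-a_i\|-r_i\bigr)^2. \tag{1}$$

We write $f^*=f(x^*)$. We assume that all $r_i$ are positive, and we allow repeated anchors. We also assume that the anchors affinely span $\mathbb R^n$. If they do not, Lemma 1 applied in their affine hull solves (1) exactly.

Let $\mathbf A$ have rows $a_i^T$, and put $\mathbf R=\operatorname{diag}(r)$, $\boldsymbol\Pi=\mathbf I-\frac1m\mathbf 1\mathbf 1^T$ and $\mathbf C=\mathbf R\boldsymbol\Pi\mathbf A$. With its constant terms restored, the SLNN relaxation is

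$$\begin{array}{cl}\underset{\mathbf W}{\text{minimize}}&\|\boldsymbol\Pi\mathbf A\|_F^2+\|r\|^2-2\operatorname{tr}\bigl((\mathbf C^T\mathbf W\mathbf C)^{1/2}\bigr)-\frac1m r^T\mathbf Wr\\ \text{subject to}&\mathbf W\succeq0,\quad w_{ii}=1.\end{array} \tag{2}$$

The algorithm of [1, Table II] takes the best rank-$n$ approximation $\mathbf U\mathbf U^T$ of the solution and finds an orthogonal $\mathbf V$ minimizing $\operatorname{tr}(\mathbf C^T\mathbf U\mathbf V)$. It returns the centroid of the rows of $\mathbf A+\mathbf R\mathbf U\mathbf V$.

Let $F^*$ be the optimal value of (2). The *gap* is $\Gamma=f^*-F^*$. We say that a rounding rule has *ratio* $\alpha$ if, on every instance, its output satisfies

$$f(x)-F^*\le\alpha\,\Gamma. \tag{3}$$

Since $0\le F^*\le f^*$, this implies $f(x)\le\alpha f^*$. Condition (3) is considerably stronger than that consequence. With noise variance $\sigma^2$ the cost $f^*$ grows like $m\sigma^2$, whereas $\Gamma$ remains of order at most $n\sigma^2$ (Theorem 3).

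## III. Geometry of the SLNN Relaxation

### A. The Lifted Source

Allow the source to leave the space of the anchors, and consider

$$F(p)=\sum_{i=1}^m\bigl(\|p-a_i\|-r_i\bigr)^2,\qquad p\in\mathbb R^{n+1}. \tag{4}$$

For a minimizer $z$ of $F$, define the fitted ranges, directions and weights

$$d_i=\|z-a_i\|,\qquad u_i=\frac{z-a_i}{d_i},\qquad \omega_i=\frac{r_i}{d_i}. \tag{5}$$

The following description of (2) is proved in Appendix A.

**Lemma 1.** *The function $F$ has a unique minimizer $z=(\bar x,h)$ with $h\ge0$, and $z$ is not an anchor. Problem (2) has value $F^*=F(z)$ and the unique solution $\mathbf W=[\langle u_i,u_j\rangle]$. If $h=0$, then $\mathbf W$ has rank $n$ and $\bar x$ is the ML estimate. If $h>0$, then $\mathbf W$ has rank $n+1$, the weights have mean one, and*

$$f(x)-F^*=\sum_{i=1}^m\omega_i\bigl(\|x-a_i\|-d_i\bigr)^2\quad\text{for all }x\in\mathbb R^n. \tag{6}$$

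We call $z$ the *lifted source*. Up to the sign of $h$, it is the output of SLNN run in dimension $n+1$ with the anchors padded by a zero. It can also be found from the convex program

$$\underset{x,\ \beta\ge\|x\|^2}{\text{minimize}}\quad\sum_{i=1}^m\Bigl(\sqrt{\beta-2a_i^Tx+\|a_i\|^2}-r_i\Bigr)^2, \tag{7}$$

whose solution is $x=\bar x$, $\beta=\|\bar x\|^2+h^2$. Eliminating the auxiliary variables from the SDR of [2] also gives (7). The proof of Lemma 1, with complex unit vectors, gives the same optimal value for SLCP. Our bounds on the gap therefore apply to all three relaxations.

Suppose that $h>0$, and define the positive definite matrix

$$\mathbf J=\sum_{i=1}^m\omega_iu_iu_i^T. \tag{8}$$

Let $\lambda$ be its smallest eigenvalue and $v$ a corresponding unit eigenvector. The eigenvalues of $\mathbf J$ are the nonzero eigenvalues of $\boldsymbol\Omega^{1/2}\mathbf W\boldsymbol\Omega^{1/2}$, where $\boldsymbol\Omega=\operatorname{diag}(\omega)$. When $\boldsymbol\Omega=\mathbf I$, truncating $\mathbf W$ amounts to projecting every $u_i$ onto the hyperplane orthogonal to $v$. Up to the diagonal scaling, $(\lambda,v)$ is thus the eigenpair that SLNN discards.

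### B. Limits of Rounding by Truncation

Neither truncation nor the projection $\bar x$ approximates the ML estimate in the sense of (3). Appendix A proves the following.

**Property 1.** *Let $n=2$.*

*(a) There are five-anchor instances on which $f^*$ tends to zero while the cost of the SLNN estimate stays bounded away from zero.*

*(b) No rule whose output depends only on the anchors and on $\mathbf W$ has a finite ratio. This includes the rule that returns $\bar x$.*

By part (b), a successful rule needs information about the ranges beyond what $\mathbf W$ contains. The weights in (8) supply it.

## IV. Source Localization by Stereographic Projection: SLSP

Assume that $h>0$. Write $x=\bar x+h\xi$ and associate with $x$ the vector

$$y=\bigl(2\xi,\ \|\xi\|^2-1\bigr),\qquad \|y\|=1+\|\xi\|^2=\frac{\|x-z\|^2}{h^2}. \tag{9}$$

This maps $\mathbb R^n$ bijectively onto the paraboloid $\mathcal P=\{y:\|y\|=2+y_\perp\}$. The direction $y/\|y\|$ is the inverse stereographic projection of $\xi$.

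Expanding the squares gives $\|x-a_i\|^2-d_i^2=hd_i\langle y,u_i\rangle$. The ratio $\rho_i=\|x-a_i\|/d_i$ therefore satisfies

$$\rho_i^2=1+\frac h{d_i}\langle y,u_i\rangle. \tag{10}$$

Hence $\|x-a_i\|-d_i=h\langle y,u_i\rangle/(1+\rho_i)$, and (6) becomes

$$f(x)-F^*=h^2\Psi(y),\qquad \Psi(y)=\sum_{i=1}^m\omega_i\frac{\langle y,u_i\rangle^2}{(1+\rho_i)^2}. \tag{11}$$

Without its denominators, $\Psi$ would be the quadratic form $q(y)=y^T\mathbf Jy$. The denominators can be bounded independently of the anchors. Indeed $\rho_i=\|u_{i\parallel}+u_{i\perp}\xi\|\le\sqrt{1+\|\xi\|^2}$ by the Cauchy–Schwarz inequality, so

$$\frac{q(y)}{\bigl(1+\sqrt{\|y\|}\bigr)^2}\le\Psi(y)\le q(y),\qquad y\in\mathcal P. \tag{12}$$

This suggests choosing $y$ parallel to $v$. The corresponding positions are the stereographic images of $v$ and $-v$,

$$x_+=\bar x+\frac{h\,v_\parallel}{1-v_\perp},\qquad x_-=\bar x-\frac{h\,v_\parallel}{1+v_\perp}. \tag{13}$$

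A point with zero denominator is omitted. The SLSP estimate $\hat x$ is whichever of the two has the smaller cost. Our main result is proved in Appendix B.

**Theorem 1.** *If $h>0$, then*

$$\tfrac14\,h^2\lambda\ \le\ \Gamma\ \le\ f(\hat x)-F^*\ \le\ (8-4\sqrt2)\,h^2\lambda. \tag{14}$$

*Moreover, $\hat x$ and all ML estimates lie within distance $2h$ of $z$. In every dimension $n\ge1$, the constants $\frac14$ and $8-4\sqrt2$ are best possible as bounds on $\Gamma$, and the radius $2h$ is best possible for ML estimates.*

In particular, SLSP has ratio $32-16\sqrt2<9.38$. We do not claim that this last number is sharp.

### A. Refined Rounding: SLSP-R

The eigenvector minimizes $q$ over the unit sphere. We may instead minimize $q$ over $\mathcal P$, which by (10) means solving

$$\underset{x}{\text{minimize}}\quad\sum_{i=1}^m\frac{r_i}{d_i^3}\bigl(\|x-a_i\|^2-d_i^2\bigr)^2. \tag{15}$$

This is a weighted SR-LS problem whose ranges and weights come from the relaxation. It can be solved globally as a generalized trust-region subproblem [3], or as an eigenvalue problem of order $2n+1$ [6]. Let $\tilde x$ be any solution. Since the objective equals $h^2q(y)$, it depends on the data only through $z$ and $\mathbf J$.

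**Theorem 2.** *Let $h>0$ and $\eta=h/\min_id_i$, so that $\eta\le1$. Then*

$$f(\tilde x)-F^*\le\min\left\{3+2\sqrt2,\ \Bigl(\frac{2+2\eta}{2-\sqrt2\,\eta}\Bigr)^2\right\}\Gamma. \tag{16}$$

*In every dimension $n\ge1$, no rule whose output is a function of $z$ and $\mathbf J$ has a ratio smaller than $3+2\sqrt2$.*

The proof is in Appendix C. The lower bound does not cover methods that return to the individual measurements, for example to compare values of $f$. The second term in (16) shows that the ratio approaches one when $h$ is small compared with the fitted ranges, even for nearly collinear anchors. Table I summarizes both rules.

**Table I. The SLSP and SLSP-R algorithms**

| Step | Operation |
|---|---|
| 1 | Solve (2) or (7) and obtain $z=(\bar x,h)$. |
| 2 | If $h=0$, return $\hat x=\tilde x=\bar x$. |
| 3 | Form $\mathbf J$ from (5) and (8), and compute $(\lambda,v)$. |
| 4 (SLSP) | Return the better of the two points (13). |
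| 4 (SLSP-R) | Return a solution of (15). |

If the terms of (1) and (4) carry positive weights $\gamma_i$, the proofs of (6), (14) and (16) go through with $\omega_i=\gamma_ir_i/d_i$. This covers unequal noise variances, and also the weighted subproblems that [1] solves under Laplacian noise.

### B. Accuracy under Gaussian Noise

Because (3) is measured against the gap, it leads to a statistical guarantee. The next two results are proved in Appendix D.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let the $\varepsilon_i$ be i.i.d. $\mathcal N(0,\sigma^2)$ and let $t>0$. With probability at least $1-e^{-t}-\Pr(\min_ir_i\le0)$, we have $\Gamma\le K\sigma^2(n+t)$, and both $x=\hat x$ and $x=\tilde x$ satisfy*

$$f(x)-f^*\le K\sigma^2(n+t),\qquad\sum_{i=1}^m\bigl(\|x-a_i\|-\|x_0-a_i\|\bigr)^2\le K\sigma^2(n+t). \tag{17}$$

For an estimator attaining the Cramér–Rao bound, the last sum has mean $n\sigma^2$ to first order. The two rules achieve this order with no conditioning assumption on the anchors and no limit taken in $m$ or $\sigma$. For a fixed geometry and small noise they match the ML estimate more closely.

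**Property 2.** *Fix the anchors and a source $x_0$ distinct from them. As $\varepsilon\to0$, we have $h^2=O(\|\varepsilon\|)$, and both $\hat x$ and $\tilde x$ equal $x^*+O(\|\varepsilon\|^2)$. For i.i.d. Gaussian errors, $\Pr(h>0)\to\frac12$ as $\sigma\to0$.*

## V. Numerical Illustration

The values below are analytical limits or are quoted from [1]. No new simulations are reported.

***Five anchors in 2D:*** The example behind Property 1(a) has anchors $(0,0)$, $(\pm h,0)$ and $(\pm1,1)$, with ranges equal to their distances from $(0,0,h)$. These data describe a source at the origin with range errors at most $h$. As $h\to0$, we have $\mathbf J\to\operatorname{diag}(2,1,2)$ and, uniformly for bounded $\xi$,

$$\frac{f(h\xi)}{h^2}\to(\|\xi\|-1)^2+\sum_\pm\bigl(\|\xi\pm e_1\|-\sqrt2\bigr)^2+\|\xi\|^2,\qquad q\to2+4\xi_1^2+2\|\xi\|^4.$$

Thus $\xi\to\pm e_2$ for SLSP and $\xi\to0$ for SLSP-R, which gives Table II. SLSP-R has the better worst-case guarantee but does not win on this instance, so in practice one would keep the better of the two estimates.

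**Table II. Behavior on the five-anchor example as $h\to0$**

| Method | Distance from the origin | Cost $f$ |
|---|---|---|
| SLNN [1] | $\to0.4$ | $\to0.603\ldots$ |
| SLSP | $\sim h$ | $\sim h^2$ |
| SLSP-R | $o(h)$ | $\sim(7-4\sqrt2)h^2$ |

***Frequency of tight runs:*** In [1, Table III], SLCP is declared tight in 526, 527, 815 and 921 of 1000 runs for $\sigma=1,10^{-1},10^{-2},10^{-3}$. The criterion there is a ratio of at least 100 between the two largest eigenvalues. The extra eigenvalue is at most $\sum_ih^2/d_i^2$, which is of order $\sigma$, so it eventually passes any fixed test of this kind. The rising counts are therefore consistent with Property 2, by which the probability of exact tightness tends to one half.

## VI. Conclusion

When the SLNN relaxation is not tight, its solution has exactly one eigenpair too many. After scaling by the ratios of measured to fitted ranges, that eigenvalue and the height of the lifted source determine the gap within sharp constants. The eigenvector gives a position whose excess cost is of the same order.

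Truncation can be arbitrarily far from optimal in ratio. Replacing it by either rule of Table I requires only small eigenvalue problems, and gives an approximate ML estimator with a guarantee that holds in every dimension and for every anchor geometry.

## Appendix A. Analysis of the Relaxation

*Proof of Lemma 1.* The function $F$ is continuous, coercive and even in $p_\perp$, so it has a minimizer $z$ with $h\ge0$. Moving from an anchor $a_j$ by $te_{n+1}$ changes $F$ by at most $-2r_j|t|+O(t^2)$. Hence $z$ is not an anchor, and stationarity gives $\sum_i(1-\omega_i)(z-a_i)=0$.

For $p\in\mathbb R^{n+1}$ and $\delta_i=\|p-a_i\|$, we have

$$(\delta_i-r_i)^2-(d_i-r_i)^2=\omega_i(\delta_i-d_i)^2+(1-\omega_i)(\delta_i^2-d_i^2).$$

Substitute $\delta_i^2-d_i^2=\|p-z\|^2+2\langle p-z,z-a_i\rangle$ and sum over $i$. With $\kappa=m-\sum_i\omega_i$, stationarity yields

$$F(p)-F(z)=\sum_i\omega_i(\delta_i-d_i)^2+\kappa\|p-z\|^2. \tag{18}$$

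If $h>0$, the last coordinate of the stationarity condition gives $\kappa=0$. If $h=0$, then (18) at $p=z+te_{n+1}$ equals $\kappa t^2+O(t^4)$, so $\kappa\ge0$. In both cases any other minimizer has $\delta_i=d_i$ for all $i$. Since the anchors affinely span $\mathbb R^n$, it equals $(\bar x,\pm h)$.

Now pad the anchors with zeros to lie in $\mathbb R^m$, noting that $m\ge n+1$. The feasible matrices of (2) are the products $\mathbf U\mathbf U^T$ with $\mathbf U\in\mathbb R^{m\times m}$ having unit rows. As in [1], the objective of (2) equals

$$\min_{x\in\mathbb R^m,\ \mathbf V^T\mathbf V=\mathbf I}\ \|\mathbf 1x^T-\mathbf A-\mathbf R\mathbf U\mathbf V\|_F^2.$$

Indeed, the optimal $x$ is the centroid, and the minimum of $\operatorname{tr}(\mathbf C^T\mathbf U\mathbf V)$ is minus the nuclear norm of $\mathbf C^T\mathbf U$.

If we minimize first over the unit rows of $\mathbf U\mathbf V$, we obtain $\sum_i(\|x-a_i\|-r_i)^2$. This depends only on the projection of $x$ onto $\mathbb R^n$ and on its distance from $\mathbb R^n$. Thus $F^*=F(z)$, and every optimal $x$ equals $z$ up to an orthogonal map fixing $\mathbb R^n$. The optimal rows must be $(x-a_i)^T/d_i$, which determines $\mathbf W$.

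The vectors $z-a_i$ span $\mathbb R^n$ if $h=0$ and $\mathbb R^{n+1}$ if $h>0$, which gives the rank. Finally, (6) is (18) with $\kappa=0$. ∎

In the examples below, *exact data for $z$* means $r_i=\|z-a_i\|$ for all $i$. For such data the lifted source is $z$, $F^*=0$, and all weights equal one.

*Proof of Property 1.* (a) Take anchors $(0,0)$, $(\pm h,0)$, $(\pm1,1)$ and exact data for $z=(0,0,h)$. Then $f^*\le f(0)\le5h^2$. As $h\to0$, the directions tend to

$$(0,0,1),\qquad(\mp1,0,1)/\sqrt2,\qquad(\mp1,-1,0)/\sqrt2.$$

Hence $\mathbf J\to\operatorname{diag}(2,1,2)$ and $vv^T\to e_2e_2^T$.

The centroid of the anchors is $\bar a=(0,\frac25)$. Whatever the matrix $\mathbf V$, the distance from the SLNN estimate to $\bar a$ is

$$\Bigl\|(\mathbf I-vv^T)\tfrac15\sum_ir_iu_i\Bigr\|=\|(\mathbf I-vv^T)(z-\bar a)\|\to0.$$

The cost of the estimate therefore tends to $3(\frac25)^2+2(\sqrt{34}/5-\sqrt2)^2>0$. Normalizing the truncated rows does not change this limit, since the first three ranges vanish and the last two contributions cancel.

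(b) Take anchors $\pm e_1,\pm e_2$, the point $z=(0,0,1)$, and $0<\theta<1$. In one instance let the ranges be $(2-\theta)\sqrt2$ at $\pm e_1$ and $\theta\sqrt2$ at $\pm e_2$. In a second instance exchange the two values. In both, $z$ is stationary with $\kappa=0$, so it is the lifted source by (18). The instances therefore have the same $\mathbf W$.

Evaluating (6) at $e_2$ in the first instance and at $e_1$ in the second shows that both gaps are $O(\theta)$. At any common output $x$, the two excess costs add up to $2\sum_i(\|x-a_i\|-\sqrt2)^2$. This function has a positive minimum, because no point of the plane is at distance $\sqrt2$ from all four anchors. Letting $\theta\to0$ proves the claim. ∎

## Appendix B. Proof of Theorem 1

*Lower bound.* On $\mathcal P$ we have $\|y\|\ge1$, so (12) gives

$$\Psi(y)\ge\lambda\Bigl(\frac{\|y\|}{1+\sqrt{\|y\|}}\Bigr)^2\ge\frac\lambda4.$$

*Opposite points of the paraboloid.* For the moment let $v$ be any unit vector with $|v_\perp|<1$. Put

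$$c=\sqrt{(1-v_\perp)/2},\qquad s=\sqrt{(1+v_\perp)/2}.$$

The line spanned by $v$ meets $\mathcal P$ at $y_+=v/c^2$ and $y_-=-v/s^2$, which correspond to the points (13). By (10), their distance ratios satisfy $c^2\rho_{i+}^2+s^2\rho_{i-}^2=1$. With $\tau_i=c^2\rho_{i+}^2\in[0,1]$, we obtain

$$\Psi(y_+)=\sum_i\frac{\omega_i\langle v,u_i\rangle^2}{c^2(c+\sqrt{\tau_i})^2},\qquad\Psi(y_-)=\sum_i\frac{\omega_i\langle v,u_i\rangle^2}{s^2(s+\sqrt{1-\tau_i})^2}. \tag{19}$$

*The radius.* Any $y\in\mathcal P$ with $\|y\|>4$ is the point $y_-$ for $v=-y/\|y\|$, and then $s<\frac12$. This implies $s(1+s)<1-s^2=c^2$. Since $q(v)>0$, (19) gives

$$\Psi(y_+)\le\frac{q(v)}{c^4}<\frac{q(v)}{s^2(1+s)^2}\le\Psi(y_-).$$

Such a point is strictly worse than its opposite, so it corresponds neither to an ML estimate nor to $\hat x$. By (9), these all lie within $2h$ of $z$.

*Upper bound.* Now let $v$ be the eigenvector. If $v=\pm e_{n+1}$, the only candidate is $y=-e_{n+1}$, and $\Psi(y)\le\lambda$ by (12).

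Otherwise we average the two expressions in (19) with the positive weights

$$P_+=(1+2s)(1-s)^2,\qquad P_-=(1+2c)(1-c)^2.$$

Define

$$\phi(\tau)=\frac{P_+}{c^2(c+\sqrt\tau)^2}+\frac{P_-}{s^2(s+\sqrt{1-\tau})^2}.$$

Each term is a decreasing convex function of a concave function, so $\phi$ is convex on $[0,1]$. Put $T=c+s\in(1,\sqrt2]$. Using $c^2=(1-s)(1+s)$, $s^2=(1-c)(1+c)$ and $2cs=T^2-1$, we find

$$\phi(0)=\phi(1)=1-\Bigl(\frac{cs}{(1+c)(1+s)}\Bigr)^2=1-\Bigl(\frac{T-1}{T+1}\Bigr)^2=\frac{4T}{(1+T)^2}.$$

The sum of the weights is

$$D(T)=P_++P_-=2(c^3+s^3)-1=3T-T^3-1\in[\sqrt2-1,1].$$

By convexity $\phi(\tau_i)\le\phi(0)$ for every $i$. Since $\sum_i\omega_i\langle v,u_i\rangle^2=\lambda$,

$$\min_\pm\Psi(y_\pm)\le\frac{P_+\Psi(y_+)+P_-\Psi(y_-)}{D(T)}\le\frac{4T}{(1+T)^2D(T)}\,\lambda.$$

The logarithmic derivative of the last coefficient is

$$(T-1)\Bigl(\frac{3(T+1)}{D(T)}-\frac1{T(T+1)}\Bigr)\ge0.$$

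The coefficient is thus largest at $T=\sqrt2$, where it equals $8-4\sqrt2$. This proves (14).

*Sharpness of $\frac14$.* Take the $2n$ anchors $\pm e_j$ and exact data for $(0,h)$, with $nh^2\le1$. Then $\mathbf J$ is diagonal and $\lambda=2nh^2/(1+h^2)$, while

$$\Gamma\le f(0)=2n\bigl(\sqrt{1+h^2}-1\bigr)^2\le nh^4/2.$$

Hence $\Gamma/(h^2\lambda)\le(1+h^2)/4$, and we let $h\to0$.

*Sharpness of the other two constants.* Fix $z=(0,1)$ and a unit vector $v$ with $|v_\perp|<1$, and define $x_\pm$ by (13). Choose $n$ points that affinely span the hyperplane $\{a\in\mathbb R^n:\langle v,z-a\rangle=0\}$, and place $N$ anchors at each. We will add one or two further anchors, always with exact data for $z$.

By (11), the repeated anchors have zero total cost exactly when $y$ is parallel to $v$, that is, at $x_\pm$. The ML estimates and their costs stay bounded as $N\to\infty$. They can therefore accumulate only at those points of $\{x_+,x_-\}$ where the further anchors have least cost, and $\Gamma$ tends to that cost.

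First take $v=e_1$, so that $x_\pm=\pm e_1$, and add one anchor at each of these points. Then $\lambda\le q(v)=1$, while

$$\Gamma\to2+(2-\sqrt2)^2=8-4\sqrt2.$$

Next take $v$ with $s>\frac12$ and add a single anchor at $x_+$. For this anchor $\tau_i=0$, and $\langle v,u_i\rangle\ne0$ by (10). Since now $s(1+s)>c^2$, its cost in (19) is strictly smaller at $x_-$. The ML estimates tend to $x_-$, whose distance from $z$ is $1/s$. Letting $s\downarrow\frac12$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

*Upper bounds.* Let $q^*$ be the minimum of $q$ on $\mathcal P$, attained at the point $\tilde y$ corresponding to $\tilde x$. By (12), $\Psi(\tilde y)\le q^*$. We show that $\Psi\ge q^*/(3+2\sqrt2)$ on all of $\mathcal P$.

If $\|y\|\le2$, this follows directly from (12), since $(1+\sqrt2)^2=3+2\sqrt2$.

If $\|y\|>2$, replacing $\xi$ by $-\xi/\|\xi\|^2$ in (9) shows that $-y/(\|y\|-1)\in\mathcal P$. Hence $q(y)\ge(\|y\|-1)^2q^*$, and (12) gives

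$$\Psi(y)\ge\bigl(\sqrt{\|y\|}-1\bigr)^2q^*\ge(\sqrt2-1)^2q^*=\frac{q^*}{3+2\sqrt2}.$$

This proves the first bound in (16). The same comparison shows that $\|\tilde y\|\le2$.

For the second bound, the triangle inequality gives $|\rho_i-1|\le\|x-z\|/d_i\le\eta\sqrt{\|y\|}$. The point $y^*$ corresponding to $x^*$ has $\|y^*\|\le4$ by Theorem 1. Therefore

$$(2-\sqrt2\,\eta)^2\,\Psi(\tilde y)\le q^*\le q(y^*)\le(2+2\eta)^2\,\Psi(y^*).$$

*Lower bound.* For $N\ge2$, let $\theta\in(0,1)$ solve $N\theta/(1+\theta^2)=\frac12$, so that $\theta=O(1/N)$. Place one anchor at $e_1$, $N$ anchors at $-\theta e_1$, and $N$ anchors at each of $\pm e_2,\dots,\pm e_n$. Use exact data for $z=(0,1)$.

The $(1,n+1)$ entry of $\mathbf J$ is $-\frac12+N\theta/(1+\theta^2)=0$. The other off-diagonal entries vanish by symmetry. Reflecting the instance in the first coordinate therefore changes neither $z$ nor $\mathbf J$.

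A rule based on $z$ and $\mathbf J$ returns the same point $x_N$ on both instances. Its two costs are $f(x_N)$ and $f(x_N')$, where $x_N'$ is the reflection of $x_N$. Both instances have $F^*=0$ and

$$\Gamma\le f(-e_1)=(2-\sqrt2)^2+N\bigl(1-\theta-\sqrt{1+\theta^2}\bigr)^2=(2-\sqrt2)^2+O(1/N).$$

If the rule has a finite ratio $\alpha$, both costs stay bounded, so the residuals at the repeated anchors tend to zero. Thus $\|x_N\|\to1$, and coordinates $2,\dots,n$ of $x_N$ tend to zero. Whichever of $x_N$ and $x_N'$ has a nonnegative first coordinate tends to $e_1$, where the single anchor contributes a cost of $2$. Consequently

$$\alpha\ge\frac2{(2-\sqrt2)^2}=3+2\sqrt2.\qquad∎$$

## Appendix D. Analysis under Gaussian Noise

*Proof of Theorem 3.* We follow the standard entropy and peeling argument for least squares [15]. The step specific to ranges is a packing bound that does not depend on the anchors.

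Let $d^0$ be the vector of true ranges. For $p\in\mathbb R^{n+1}$, put $\Delta(p)=(\|p-a_i\|-d_i^0)_i$. Let $\mathcal D_R$ be the set of these vectors with $\|\Delta\|\le R$. Define a norm on $\mathbb R^m$ by

$$|g|_R=\inf\Bigl\{\frac{\|g'\|}R+\frac{\|g''\|_1}{R^2}:\ g=d^0\circ g'+g''\Bigr\}.$$

The vector $S(\Delta)=2d^0\circ\Delta+\Delta\circ\Delta$ has entries $\|p-a_i\|^2-\|x_0-a_i\|^2$, which are affine functions of $a_i$. All such vectors therefore lie in one subspace of dimension $n+1$. Also $|S(\Delta)|_R\le3$ on $\mathcal D_R$.

Take $\Delta,\Delta'\in\mathcal D_R$, with range vectors $\delta=d^0+\Delta$ and $\delta'=d^0+\Delta'$. Put $\zeta_i=(\delta_i-\delta_i')/(\delta_i+\delta_i')$, with $0/0=0$. Then $|\zeta_i|\le1$. From $2d_i^0\le\delta_i+\delta_i'+|\Delta_i|+|\Delta_i'|$ we get $d_i^0|\zeta_i|\le|\Delta_i|+|\Delta_i'|$, so $\|d^0\circ\zeta\|\le2R$. It follows that

$$\|\Delta-\Delta'\|^2=\langle\zeta,S(\Delta)-S(\Delta')\rangle\le2R^2\,|S(\Delta)-S(\Delta')|_R.$$

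Thus $S$ maps a $\theta R$-separated subset of $\mathcal D_R$ to a $\theta^2/2$-separated subset of a ball of radius 3 in dimension $n+1$. By comparison of volumes, the subset has at most $(1+12/\theta^2)^{n+1}$ elements.

Let $Z_R=\sup_{\Delta\in\mathcal D_R}\langle\varepsilon,\Delta\rangle$. Dudley's entropy bound and Gaussian concentration [16, Chs. 13 and 5] give, with absolute constants $K_0$ and $K_1$,

$$\mathbb EZ_R\le K_0\sigma R\int_0^2\sqrt{(n+1)\log(1+12/\theta^2)}\,d\theta\le K_1\sigma R\sqrt n,$$

$$\Pr(Z_R>\mathbb EZ_R+u)\le\exp\bigl(-u^2/(2\sigma^2R^2)\bigr),\qquad u>0.$$

Set $R_k=2^kR_0$ with $R_0=K_2\sigma\sqrt{n+t}$ and $K_2\ge32K_1$. Then

$$\Pr\bigl(Z_{R_k}>R_k^2/16\bigr)\le\exp\bigl(-R_k^2/(2048\sigma^2)\bigr).$$

For a large enough absolute $K_2$, these probabilities sum over $k\ge0$ to at most $e^{-t}$. Outside these events, choosing the least $k$ with $\|\Delta\|\le R_k$ gives $2\langle\varepsilon,\Delta\rangle\le\|\Delta\|^2/2+R_0^2/8$. Hence, for all $p$,

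$$F(p)-f(x_0)=\|\Delta(p)\|^2-2\langle\varepsilon,\Delta(p)\rangle\ge\tfrac12\|\Delta(p)\|^2-\tfrac18R_0^2. \tag{20}$$

Suppose also that all ranges are positive. Taking $p=z$ gives $\Gamma\le f(x_0)-F^*\le R_0^2/8$. Both rules have ratio below 10, so $f(x)-f^*\le9R_0^2/8$. Since $f^*\le f(x_0)$, taking $p=x$ in (20) gives $\|\Delta(x)\|^2\le\frac52R_0^2$. ∎

*Proof of Property 2.* From $F(z)\le f(x_0)=\|\varepsilon\|^2$ we get $\|d-d^0\|\le2\|\varepsilon\|$. Because the anchors affinely span $\mathbb R^n$, the pair $(\bar x,\|\bar x\|^2+h^2)$ is an affine function of the $d_i^2$. Thus $\bar x-x_0$ and $h^2$ are $O(\|\varepsilon\|)$.

If $h=0$, the three estimates coincide. Otherwise write

$$\mathbf J=\begin{bmatrix}\mathbf G&hb\\hb^T&h^2\gamma\end{bmatrix}.$$

Here $\mathbf G$, $\mathbf G^{-1}$, $b$ and $\gamma$ stay bounded as $\varepsilon\to0$, and $\lambda\le h^2\gamma$. Each of $x^*$, $\hat x$ and $\tilde x$ has $\|y\|\le4$ and $\Psi(y)=O(h^2)$. By (12), $q(y)=O(h^2)$, which forces $\xi=O(h)$.

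For such $\xi$ we have $\langle y,u_i\rangle=O(h)$. By (10) and (11), the gradients of $q$ and of $4\Psi$ with respect to $\xi$ are both $8\mathbf G\xi-4hb+O(h^3)$. They vanish at $\tilde x$ and $x^*$, respectively. At $\hat x$, the first block of $\mathbf Jy=\lambda y$ reads

$$2(\mathbf G-\lambda\mathbf I)\xi=h(1-\|\xi\|^2)b.$$

In all three cases $\xi=\frac h2\mathbf G^{-1}b+O(h^3)$. The positions therefore differ by $O(h^4)=O(\|\varepsilon\|^2)$.

For the last claim, consider $\sum_i(\sqrt{\|x-a_i\|^2+\mu}-r_i)^2$ near $(x,\mu)=(x_0,0)$, allowing either sign of $\mu$. The Jacobian $\mathbf B$ of the ranges at this point has rows $((x_0-a_i)^T,\frac12)/d_i^0$ and full column rank. By the implicit function theorem there is a unique nearby stationary point. Its last coordinate is

$$\mu(\varepsilon)=\ell^T\varepsilon+O(\|\varepsilon\|^2),$$

where $\ell^T\ne0$ is the last row of $(\mathbf B^T\mathbf B)^{-1}\mathbf B^T$.

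If $h>0$, then $(\bar x,h^2)$ is this stationary point. Conversely, if $\mu(\varepsilon)>0$, it gives an interior stationary point of the convex program (7), so $h^2=\mu(\varepsilon)$. For small $\varepsilon$ we thus have $h>0$ exactly when $\mu(\varepsilon)>0$. As $\sigma\to0$, the probability of this event tends to $\Pr(\ell^T\varepsilon>0)=\frac12$. ∎
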